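# Two Points or a Continuum: Least Favorable Priors for Ex-post Robust Bayes Treatment Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aradillas Fernández, Montiel Olea, Qiu, Stoye and Tinda solve ex-ante and ex-post robust Bayes treatment choice problems under a two-point prior, which they motivate by the two-point form of least favorable priors. This paper determines how far that motivation extends to the ex-post criterion. The setting is their Gaussian model, restricted to continuous bounds that move one for one with a common shift of effects, and to bounded heterogeneity in other directions. Both of their examples qualify.

Either a two-point prior is least favorable for both criteria, or no discrete prior is least favorable ex post. In the second case every $N$-point prior falls short by at least order $N^{-2}$. This rate is sharp for scalar data and sharp up to logarithms otherwise. In Stoye's model, with bias bound $k$ and standard error $\sigma$, the second case occurs exactly when $k/\sigma>\kappa\approx0.227$. As $k/\sigma\to\infty$, its least favorable priors become normal at scale $k^{1/4}\sigma^{3/4}$. With two experimental sites whose distances to the target differ by a factor strictly between one and two, the second case also implies that no rule based on a linear index is ex-post minimax.

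## 1 Introduction

Suppose a study estimates a parameter $\mu$, but even exact knowledge of $\mu$ would only confine the effect of a proposed policy to an interval. A robust Bayesian in the sense of Giacomini and Kitagawa (2021) puts one prior on $\mu$ and lets an adversarial Nature place the effect within the interval. If Nature does so before the data are drawn, the criterion is *ex-ante* $\Gamma$-minimax regret ($\Gamma$-MMR). If Nature does so afterwards, it is *ex-post* $\Gamma$-posterior expected regret ($\Gamma$-PER).

Aradillas Fernández et al. (2025, henceforth AMQST) solve both problems for a prior that is uniform on two points $\pm\bar\mu$. In support of this prior, they note that least favorable priors take the same form in related problems (Stoye, 2012; Yata, 2021; Montiel Olea, Qiu and Stoye, 2026a). Those precedents are all ex ante.

This paper asks which prior on $\mu$ is least favorable ex post. The answer also identifies the $\Gamma$-PER rule with the best guarantee uniformly in $\mu$. For models satisfying Assumption 1 below, the findings are as follows.

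- **Two points or a continuum.** If the ex-ante and ex-post worst cases have the same value, a two-point prior is least favorable for both. Otherwise every ex-post least favorable prior has an atomless part. An explicit inequality separates the two cases. In Stoye's model the boundary is $k/\sigma\approx0.227$, far below the value $1.253$ at which the ex-ante solution changes form.
- **A lower bound for all finite priors.** In the second case, $N$ support points leave a shortfall of at least order $N^{-2}$. This order is attained with scalar data, and up to logarithms in every dimension.

Two further results concern the examples of AMQST. In Stoye's model, as $k/\sigma\to\infty$, least favorable priors are asymptotically normal, and two-point priors capture only about 43% of the gap between the two worst cases. In a family of two-site problems, the ex-post minimax rule cannot be written as a function of a linear index. By contrast, the $\Gamma$-PER rules of AMQST and the minimax rules of Yata (2021) have that form.

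Christensen, Moon and Schorfheide (2022) study the ex-post criterion for a given prior. Lim (2026) and Lim and Park (2026) study dynamically consistent criteria, and the value used below has the form considered by the latter. Montiel Olea, Qiu and Stoye (2026b) find two-point least favorable priors in ex-ante limit problems. Xu (2025), which I know through the account in Qiu and Stoye (2026), gives asymptotic Bayes and minimax analyses with profiled loss. I therefore claim no novelty for that criterion, or for the term of order $\sigma$ in Theorem 3(i). I am not aware of earlier results on the exact ex-post least favorable prior.

The closest analogues concern estimation of a bounded mean. Under squared error, least favorable priors are finitely supported (see Casella and Strawderman, 1981, and Barletta and Dytso, 2026, for support bounds). Absolute error is known to be an exception to two-point least favorability (see Eichenauer-Herrmann and Ickstadt, 1992), and a kink of the same kind drives the results here. Theorem 3 follows the second-order minimax approach of Levit (1980) and Bickel (1981). The upper bound in Theorem 2 uses moment matching as in Ghosal and van der Vaart (2001).

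Section 2 gives the framework, Section 3 the results, and Section 4 concludes. The appendices contain all proofs.

## 2 Framework

### 2.1 Actions, Regret, and Data

The policy maker observes $Y\sim N(\mu,\Sigma)$, where $\mu\in M\subseteq\mathbb R^n$ and $\Sigma$ is known and positive definite. She treats a fraction $a\in[0,1]$ of the population. A decision rule is a measurable map $d:\mathbb R^n\to[0,1]$, and rules that agree almost everywhere are identified.

Given $\mu$, the welfare contrast $U$ can be any point of $[\underline I(\mu),\overline I(\mu)]$. Regret is $U(\mathbf 1\{U\ge0\}-a)$, so its largest value given $\mu$ is

$$\ell(a,\mu):=\max\{\overline I(\mu)(1-a),\,-\underline I(\mu)a\}.$$

Put $\omega:=\max\{\overline I,0\}+\max\{-\underline I,0\}$ and $p:=\max\{\overline I,0\}/\omega$, with $p:=1$ if $\omega=0$. Then

$$\ell(a,\mu)=\omega(\mu)\max\{p(\mu)(1-a),\,(1-p(\mu))a\}.\tag{2.1}$$

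Thus $p(\mu)$ is the best action for known $\mu$ (Manski, 2007). It is strictly between 0 and 1 exactly on the *ambiguous region*

$$S:=\{\mu\in M:\underline I(\mu)<0<\overline I(\mu)\}.$$

The standard normal density and distribution function are $\phi$ and $\Phi$.

### 2.2 Examples

**Example 1** (Stoye, 2012). Here $Y\sim N(\mu,\sigma^2)$, $M=\mathbb R$, and the bounds are $\mu\pm k$ with $k>0$.

**Example 2** (Ishihara and Kitagawa, 2021). The effect is an $L$-Lipschitz function of covariates. The target has covariates $x_0$ and the sites have $x_1,\dots,x_n$, all distinct. Let $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $k_i:=L\|x_i-x_0\|$, ordered so that $0<k_1\le\dots\le k_n$. Then

$$M=\{\mu:|\mu_i-\mu_j|\le L\|x_i-x_j\|\ \forall i,j\},\qquad \overline I(\mu)=\min_i(\mu_i+k_i),\qquad \underline I(\mu)=\max_i(\mu_i-k_i).$$

### 2.3 Least Favorable Priors

Call $r(d,\mu):=\mathbb E_\mu[\ell(d(Y),\mu)]$ the *ex-post risk*. For a prior $\pi$ on $M$, define

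$$v(\pi):=\inf_d\int\ell(\mathbb E_\mu[d(Y)],\mu)\,d\pi(\mu),\qquad V(\pi):=\inf_d\int r(d,\mu)\,d\pi(\mu).$$

The first quantity is the $\Gamma$-MMR value. The second is attained by a $\Gamma$-PER rule, and it is the average, over the data, of the minimized $\Gamma$-PER criterion. Jensen's inequality gives $v(\pi)\le V(\pi)$. Equality holds if $\pi(S)=0$, because $\ell(\cdot,\mu)$ is affine for $\mu\notin S$.

**Definition 1.** Let $v^*:=\sup_\pi v(\pi)$ and $V^*:=\sup_\pi V(\pi)$. A prior is *ex-post least favorable* if $V(\pi)=V^*$. A rule is *ex-post minimax* if it minimizes $\sup_\mu r(d,\mu)$. Let $V_N$ be the supremum of $V(\pi)$ over priors with at most $N$ support points.

## 3 Main Results

**Assumption 1.**

(i) $M$ is convex and centrosymmetric, $\overline I$ is finite, concave and continuous, and $\underline I(\mu)=-\overline I(-\mu)$.

(ii) $M=M_0+\mathbb Re$ for a compact set $M_0$ and a vector $e$, and $\overline I(\mu+te)=\overline I(\mu)+t$ for all $\mu\in M$ and $t\in\mathbb R$.

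Apart from finiteness and continuity, part (i) follows from the assumptions of AMQST. Part (ii) is an additional restriction: all effects can be shifted by a common amount, and the remaining heterogeneity is bounded. Both examples satisfy Assumption 1 with $e=(1,\dots,1)^\top$.

The ex-ante benchmark is due to Stoye (2012) and Yata (2021); see Lemma B.1. It is

$$v^*=\max_{\mu\in M}\ \overline I(\mu)\,\Phi\Big(-\sqrt{\mu^\top\Sigma^{-1}\mu}\Big).\tag{3.1}$$

Fix a maximizer $\mu^*$. The prior $\operatorname{unif}\{\pm\mu^*\}$ attains $v^*$. If $\mu^*\ne0$, put $w:=\Sigma^{-1}\mu^*$ and $\xi(\mu):=w^\top\mu/\sqrt{w^\top\Sigma w}$.

### 3.1 When Two Points Suffice

**Theorem 1** (Two points or a continuum). *Under Assumption 1, an ex-post least favorable prior exists. There is a unique ex-post minimax rule $d^*$. Its maximal risk is $V^*$, and it is the $\Gamma$-PER rule of every ex-post least favorable prior.*

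*(i) Suppose that $\mu^*\neq0$ and*

$$\overline I(\mu)\Phi(-\xi(\mu))-\underline I(\mu)\Phi(\xi(\mu))\le v^*\quad\text{for all }\mu\in S.\tag{3.2}$$

*Then $V^*=v^*$, the prior $\operatorname{unif}\{\pm\mu^*\}$ is ex-post least favorable, and $d^*=\mathbf 1\{w^\top Y\ge0\}$.*

*(ii) Otherwise $V^*>v^*$, and every ex-post least favorable prior $\pi$ satisfies*

$$\pi(S)>0\qquad\text{and}\qquad\pi\{p=a\}=0\ \text{ for all }a\in(0,1).$$

*Hence no prior carried by a countable set is ex-post least favorable. Moreover, the essential range of $d^*$ is uncountable.*

*Case (ii) applies whenever $v^*<\overline I(0)$.*

The reason for part (ii) is as follows. An atom at an ambiguous $\mu$ makes the $\Gamma$-PER rule choose exactly $p(\mu)$ with positive probability, as in Theorem 2(i) of AMQST. The ex-post risk of that rule then has a convex kink at $\mu$. So $\mu$ cannot maximize the risk, and Nature gains by splitting the atom.

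**Corollary 1.** *Let $\kappa:=\max_{t\ge0}t\,\Phi(-t)/\Phi(t)\approx0.227$.*

*(i) In Example 1, case (ii) of Theorem 1 applies if and only if $k>\kappa\sigma$.*

*(ii) In Example 2, it applies if $k_1>\kappa\sigma_1$.*

In Example 1, the rule $\mathbf 1\{Y\ge0\}$ is ex-ante minimax for all $k/\sigma\le1/(2\phi(0))\approx1.253$ (Stoye, 2012). For $k/\sigma$ between $\kappa$ and that value, the ex-post minimax rule already uses a continuum of treatment fractions.

### 3.2 The Cost of a Finite Prior

**Theorem 2** ($N$-point priors). *Suppose Assumption 1 holds and $V^*>v^*$. There are constants $c,C>0$, depending on the model, such that for all $N\ge2$,*

$$\frac c{N^2}\ \le\ V^*-V_N\ \le\ \frac{C(\log N)^{2n}}{N^2}.$$

*If $n=1$, the logarithmic factor can be dropped.*

The exponent does not depend on the dimension of the data, because the kink involves $\mu$ only through the scalar $p(\mu)$.

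### 3.3 Precise Data

In Example 1 with large $k/\sigma$, the ex-ante value is $v^*=k/2$, and a point mass at zero attains it. The ex-post solution is quite different.

**Theorem 3** (Example 1 with precise data). *In Example 1, let $\tau:=(\phi(0)k\sigma^3)^{1/4}$. Limits are taken as $k/\sigma\to\infty$.*

*(i) Both $V^*$ and $V(N(0,\tau^2))$ equal*

$$\frac k2+\phi(0)\sigma-\sqrt{\frac{\phi(0)\sigma^3}{k}}+O\Big(\frac{\sigma^2}k\Big).$$

*(ii) Under any priors with $V^*-V(\pi)=o(\sqrt{\sigma^3/k})$, the law of $\mu/\tau$ converges weakly to $N(0,1)$. In particular, this holds for ex-post least favorable priors.*

*(iii) There are absolute constants $c,C>0$ such that*

$$c\sigma/N\le V^*-V_N\le C\sigma/N\qquad\text{whenever }1\le N\le c\sqrt{k/\sigma}.$$

*For two points,*

$$\frac{V_2-v^*}{V^*-v^*}\to\frac{\max_{t\ge0}t\Phi(-t)}{\phi(0)}\approx0.426.$$

If $k$ is fixed and $\sigma$ shrinks at the usual square-root rate, then $\tau$ shrinks like the sample size to the power $-3/8$. The least favorable prior thus spreads over a growing number of standard errors. This is why the shortfall in part (iii) is of order $1/N$ over a long range of $N$.

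### 3.4 Linear Indices

A two-point prior lies on a line, which makes a linear index of the data sufficient. This reduction can also fail at the ex-post least favorable prior.

**Theorem 4** (No linear index). *Consider Example 2 with $n=2$ and $k_1<k_2<2k_1$. Suppose $V^*>v^*$, as is the case if $k_1>\kappa\sigma_1$. Then no ex-post least favorable prior is carried by a line, and $d^*$ is not a function of $\beta^\top Y$ for any $\beta\in\mathbb R^2$.*

## 4 Conclusion

Under Assumption 1, the least favorable motivation for a two-point prior extends to the ex-post criterion exactly when the two criteria have the same worst-case value. Otherwise no finite enlargement of the support restores it, and Theorems 2 and 3 measure the shortfall.

Two limitations remain. The proofs use the shift direction in Assumption 1(ii), so they do not cover every convex centrosymmetric model. Also, in case (ii) the least favorable prior is described qualitatively and, in Example 1, asymptotically, but not in closed form.

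## A Proofs of Main Results

Throughout the appendices, "least favorable" means ex-post least favorable, $Z$ is standard normal, and $c,C$ are positive constants that may change between lines.

Let $\varphi_\mu$ be the density of $Y$, and put $F_\pi(a,y):=\int\ell(a,\mu)\varphi_\mu(y)\,d\pi(\mu)$. This function is convex in $a$, and

$$V(\pi)=\int\min_aF_\pi(a,y)\,dy.$$

Write $d_\pi(y)$ for its smallest minimizer. By (2.1), its right and left derivatives at $s\in(0,1)$ are

$$D^+_\pi(s,y)=\int\omega\,(\mathbf 1\{p\le s\}-p)\,\varphi_\mu(y)\,d\pi,\qquad D^-_\pi(s,y)=\int\omega\,(\mathbf 1\{p<s\}-p)\,\varphi_\mu(y)\,d\pi.$$

### A.1 Proof of Theorem 1

The opening claims are in Lemma B.3.

**Step 1: case (i).** On $S$, the ex-post risk of $\mathbf 1\{w^\top Y\ge0\}$ is the left side of (3.2). Off $S$, it equals the ex-ante regret $\ell(\mathbb E_\mu[d],\mu)$, which is at most $v^*$ by Lemma B.1. Hence

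$$V^*\le v^*=v(\operatorname{unif}\{\pm\mu^*\})\le V(\operatorname{unif}\{\pm\mu^*\})\le V^*,$$

and (i) follows.

**Step 2: the converse.** Suppose $V^*=v^*$. If $\mu^*=0$, then $v^*=\overline I(0)/2>0$, while $r(d^*,0)=\overline I(0)\,\mathbb E_0\max\{d^*,1-d^*\}$. This forces $d^*\equiv1/2$, contrary to Lemma B.3(iv). So $\mu^*\ne0$.

By Jensen's inequality, $d^*$ has ex-ante regret at most $v^*$ everywhere. Lemma B.1 then gives $d^*=\mathbf 1\{w^\top Y\ge0\}$, so (3.2) holds. Also $\overline I(0)=r(d^*,0)\le v^*$, which proves the last sentence of the theorem.

**Step 3: no atoms.** Suppose $V^*>v^*$ and let $\pi$ be least favorable. If $\pi(S)=0$, then $V(\pi)=v(\pi)\le v^*$, which is impossible. Lemma B.5, applied to the constant sequence $\pi$, gives $\pi(K\cap\{p=a\})=0$ for all compact $K\subset S$ and all $a$. Since $S$ is a countable union of compact sets, $\pi\{p=a\}=0$ for $a\in(0,1)$.

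**Step 4: the range of $d^*$.** Let $0<s<s'<1$ with $\pi\{s<p\le s'\}>0$. Then $D^+_\pi(s,y)<D^+_\pi(s',y)$ for all $y$. By Lemma B.3(iv), the first function is positive somewhere and the second is negative somewhere. Their sum therefore vanishes at some point. Near that point $D^+_\pi(s,\cdot)<0<D^+_\pi(s',\cdot)$, so $d^*\in(s,s']$.

Thus the essential range of $d^*$ contains every point of $(0,1)$ in the support of the law of $p$. By Step 3, this set is uncountable. ∎

### A.2 Proof of Corollary 1

In Example 1, $v^*=\max_{t\ge0}(k+\sigma t)\Phi(-t)$. So $v^*\ge k$ exactly when $k\le\kappa\sigma$. If $k>\kappa\sigma$, the last sentence of Theorem 1 applies.

If $k\le\kappa\sigma$, consider $\mathbf 1\{Y\ge0\}$. For $|\mu|\le k$, its ex-post risk is $k-\mu(2\Phi(\mu/\sigma)-1)\le k\le v^*$. For $|\mu|>k$, it is $(k+|\mu|)\Phi(-|\mu|/\sigma)\le v^*$. Hence $V^*=v^*$.

In Example 2, $\overline I(\mu)\le\mu_1+k_1$ and $\mu^\top\Sigma^{-1}\mu\ge\mu_1^2/\sigma_1^2$. If $k_1>\kappa\sigma_1$, then

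$$v^*\le\max_{t\ge0}(k_1+\sigma_1t)\Phi(-t)<k_1=\overline I(0).\qquad∎$$

### A.3 Proof of Theorem 2

**Lower bound.** Suppose it fails. Then there are priors $\pi_j$ with at most $N_j$ support points such that $N_j^2(V^*-V(\pi_j))\to0$. By Lemma B.3(ii), a subsequence converges weakly to a least favorable $\pi$.

Since $\pi(S)>0$, there is $\epsilon>0$ for which the relatively open set $\{\overline I>\epsilon,\ \underline I<-\epsilon\}$ has positive $\pi$-mass. So the compact set $K=\{\overline I\ge\epsilon,\ \underline I\le-\epsilon\}\subset S$ has $\pi_j(K)\ge c$ for large $j$. Lemma B.5 and Hölder's inequality give

$$V^*-V(\pi_j)\ge c\sum_a\pi_j(K\cap\{p=a\})^3\ge c\,\pi_j(K)^3/N_j^2,$$

a contradiction.

**Upper bound.** Take $\Sigma$ to be the identity. Let $\pi$ be least favorable; it has compact support by Lemma B.3(iii). Fix a large integer $J$.

*Step 1: round $p$ to a grid.* For $\mu\in S$, we have $p(\mu+te)=p(\mu)+t/\omega(\mu)$ as long as the right side lies in $[0,1]$. Replace each $\mu\in S$ by $\mu+Te$, where the random shift $T$ has mean zero and moves $p$ to one of the two adjacent multiples of $1/J$. Then $|T|\le C/J$.

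By Lemma B.4 and Jensen's inequality, this lowers the average risk of any rule by at most $C/J^2$. The new prior $\pi'$ is carried by the $J+1$ sets $\{p=j/J\}$, within a ball about zero whose radius $\rho$ does not depend on $J$.

*Step 2: match moments.* By (2.1), on the set $\{p=j/J\}$ we have $r(d,\mu)=\omega(\mu)\mathbb E_\mu f(Y)$, where $f$ depends only on $d$ and $j/J$, and $0\le f\le1$.

A $q$-th derivative of $\mathbb E_\mu f(Y)$ in a unit direction is the expectation of $f$ times a Hermite polynomial with second moment $q!$. It is therefore at most $\sqrt{q!}$ in absolute value. So, on the ball, $\mathbb E_\mu f(Y)$ is within $\rho^q/\sqrt{q!}$ of a polynomial of degree less than $q$. This error is at most $J^{-2}$ for some $q\le C\log J$.

Richter's (1957) theorem states that the integrals of $m$ integrable functions under a finite measure are reproduced by a nonnegative measure with at most $m$ atoms in the same space. Apply it to $\pi'$ on each level set within the ball, using the constant function and $\omega$ times each monomial of degree less than $q$. The resulting prior has at most $(J+1)(q^n+1)$ atoms, and average risks change by at most $C/J^2$. Taking $J$ of order $N/(\log N)^n$ proves the bound.

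If $n=1$, the level sets with $0<j<J$ are single points. Then $J+2q+1$ atoms suffice, and $J$ can be taken of order $N$. ∎

### A.4 Proof of Theorem 3

By scaling, set $\sigma=1$, and take $k$ large. Put $\gamma:=\mathbb E|Z|=2\phi(0)$ and $\lambda:=\tau^2/(1+\tau^2)$. Note that $\tau^4=\gamma k/2$.

Associate with $u\in\mathbb R$ the action $a(u)$ obtained by clipping $(k+u)/(2k)$ to $[0,1]$. Direct calculation gives

$$2\ell(a(u),\mu)-k=|u-\mu|-\mu u/k\qquad\text{if }|u|\le k.\tag{A.1}$$

If $|\mu|\le k$, the right side is convex in $u$ and minimized at $u=\mu$. So (A.1) then holds with "$\le$" for all $u$.

If $\mu=k+t$ with $t\ge0$, the loss is at most $(1+t/(2k))(k-u)_+$. Suppose that $u(Y)=Y$ or $|u(Y)-\lambda Y|\le1$. Since $k(1-\lambda)=O(\sqrt k)$, the risk is $O(\sqrt k)$ for $t\le2k$, and a normal tail bound covers $t>2k$. By symmetry, for such rules and large $k$,

$$r\le k/4\qquad\text{whenever }|\mu|\ge k.\tag{A.2}$$

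Finally, $\psi(b):=\mathbb E|Z+b|$ has $\psi(0)=\gamma$, $\psi'=2\Phi-1$ and $\psi''\le\gamma$. Hence

$$\mathbb E|\alpha Z+\beta|\le\gamma\alpha+\gamma\beta^2/(2\alpha)\qquad\text{for }\alpha>0.\tag{A.3}$$

#### Statement (i)

Take $u=\lambda Y$. For $|\mu|\le k$, (A.1) and (A.3) give

$$2r-k\le\gamma\lambda+\frac{\gamma(1-\lambda)^2\mu^2}{2\lambda}-\frac{\lambda\mu^2}k=\gamma\lambda.\tag{A.4}$$

Together with (A.2), this yields $2V^*-k\le\gamma\lambda=\gamma-\gamma\tau^{-2}+O(1/k)$.

Under the prior $N(0,\tau^2)$, the posterior is $N(m,\lambda)$, where $m=\lambda Y$ is centered normal with variance at most $\tau^2$. At $u=m+\sqrt\lambda\,b$, the posterior mean of the right side of (A.1) is

$$\sqrt\lambda\,\big(\psi(b)-bm/k\big)-m^2/k.$$

If $|m|\le k/2$, the minimum over $b$ of the bracket is $2\phi(b_0)$, where $2\Phi(b_0)-1=m/k$. This is at least $\gamma-Cm^2/k^2$. The event $|m|>k/2$ has probability at most $2e^{-k^2/(8\tau^2)}$, and on it we use $\ell\ge0$. Therefore

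$$2V(N(0,\tau^2))-k\ge\gamma\sqrt\lambda-\tau^2/k-O(1/k)=\gamma-\gamma\tau^{-2}-O(1/k).$$

Since $\gamma\tau^{-2}/2=\sqrt{\phi(0)/k}$, statement (i) follows.

#### Statement (ii)

Let $\nu_k$ be the law of $x:=\mu/\tau$. By (i), $2V(\pi)-k=\gamma\lambda-o(\tau^{-2})$.

**Step 1: tightness.** By (A.1) and (A.2), the rule $u=Y$ satisfies $2r-k\le\gamma-\min\{\mu^2,k^2/2\}/k$. Integrating gives $\int\min\{\mu^2,k^2/2\}\,d\pi\le C\tau^2$. So the $\nu_k$ are tight.

**Step 2: the limit.** Let $g$ be smooth with compact support, and take $u=\lambda Y+\tau^{-1}g(Y/\tau)$. With $Z=Y-\mu$,

$$u-\mu=\big(\lambda+\tau^{-2}g'(x)\big)Z+\big(\tau^{-1}g(x)-(1-\lambda)\mu\big)+O(\tau^{-3}Z^2).$$

On the support of $g$, $(1-\lambda)\mu=x/\tau+O(\tau^{-3})$. Also $\mu\,\mathbb E_\mu u/k=\lambda\mu^2/k+O(1/k)$, because $x\,\mathbb Eg(x+Z/\tau)$ is bounded. Apply (A.3), compare with (A.4), and use (A.2) for $|\mu|\ge k$. Uniformly in $\mu$,

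$$2r-k\le\gamma\lambda+\gamma\tau^{-2}\big(g'(x)-xg(x)+g(x)^2/2\big)+O(\tau^{-3}).$$

Every weak limit $\nu$ of the $\nu_k$ thus satisfies $\int(g'-xg+g^2/2)\,d\nu\ge0$. Replace $g$ by $\eta g$ and let $\eta\to0$ from both sides. This gives $\int(g'-xg)\,d\nu=0$ for all such $g$. Hence $e^{x^2/2}\nu$ has distributional derivative zero, and $\nu=N(0,1)$.

#### Statement (iii)

For finitely supported $\pi$, let $A(\pi):=\inf_u\mathbb E|u(Y)-\mu|$ be the Bayes risk under absolute error. Let $A_N$ be its supremum over priors with at most $N$ points.

The arithmetic-geometric mean inequality gives $\ell(a(u),\mu)\le(2k+|u-\mu|)^2/(8k)$ for all $u$ and $\mu$. Let $u$ be a posterior median. It lies within one posterior standard deviation of the posterior mean, so $\mathbb E(u-\mu)^2\le2\,\mathbb E\operatorname{Var}(\mu\mid Y)\le2$. Therefore

$$V_N\le k/2+A_N/2+1/(4k).\tag{A.5}$$

If $\pi$ is carried by $[-b,b]$ with $b\le k$, it suffices to consider $|u|\le b$. Then (A.1) gives

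$$V(\pi)\ge k/2+A(\pi)/2-b^2/(2k).\tag{A.6}$$

By (i), (A.5) and Lemma C.1, $V^*-V_N\ge c/N-Ck^{-1/2}$. By $V^*\le k/2+\gamma/2$, (A.6) and Lemma C.2, $V^*-V_N\le C/N+N/(8k)$ for $N\le\sqrt k$. These prove the two bounds when $N$ is at most a small multiple of $\sqrt k$.

Finally, (A.5) and (A.6) imply $V_2-k/2\to A_2/2$. For two points at distance $2t$, the Bayes risk is at most $2t\Phi(-t)$, with equality for equal weights. So $A_2/2=\max_tt\Phi(-t)$. Since $v^*=k/2$ for large $k$, the stated limit follows. ∎

### A.5 Proof of Theorem 4

**Step 1: a linear index yields a least favorable prior on a line.** Suppose $d^*$ is a function of a linear index. The index is nonzero by Lemma B.3(iv). For this step only, choose coordinates in which $\Sigma$ is the identity and $d^*$ depends only on $y_1$.

Let $\pi$ be least favorable, and let $\pi^t$ be the prior proportional to $\phi(t-\mu_2)\,d\pi(\mu)$. For almost every $t$, the action $d^*(y_1)$ minimizes $F_\pi(\cdot,(y_1,t))$ for almost every $y_1$. For such $t$, every rule $d$ that depends only on $y_1$ satisfies

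$$\int r(d,\mu)\,d\pi^t\ge\int r(d^*,\mu)\,d\pi^t=V^*.$$

Let $t\to\infty$. The support of $\pi$ is compact, so a subsequence of $\pi^t$ converges to a prior carried by the line on which $\mu_2$ takes its largest value over that support. The inequality passes to the limit because $r(d,\cdot)$ is continuous. On that line $Y_1$ is sufficient, so the limit is least favorable.

**Step 2: no line carries a least favorable prior.** Return to the original coordinates. Suppose a least favorable $\pi$ lies on a line with direction $b$. Then $d^*=d_\pi$ is a function of $\beta^\top Y$ with $\beta=\Sigma^{-1}b$. Also $r(d^*,\cdot)=V^*$ on the support of $\pi$.

The identified set is always contained in $[\mu_1-k_1,\mu_1+k_1]$. It equals this interval on the central strip $|\mu_1-\mu_2|\le k_2-k_1$. The bounds are affine on this strip and on each of the at most two outer strips of $M$.

*Case 1: $b$ is parallel to $(1,1)$.* For $|\eta|\le k_2-k_1$, translate $\pi$ to the line $\mu_2=\mu_1+\eta$ so that the midpoint of each identified set is preserved. The sets can only widen, so every translate is least favorable.

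The $\Gamma$-PER rules of these priors are translates of one another in $y_2$, and all equal $d^*$. Since $\beta_2\ne0$, the rule $d^*$ is constant. This contradicts Lemma B.3(iv).

*Case 2: $b$ is parallel to $(1,0)$.* Then $d^*$ depends only on $Y_1$. At a support point with $\mu_1>-k_1$, we must have $\overline I(\mu)=\mu_1+k_1$. Otherwise the loss at $(\mu_1,\mu_1)$ would be weakly larger for all actions and strictly larger for actions near 0. By Lemma B.3(iv), the risk there would exceed $V^*$. Likewise, $\underline I(\mu)=\mu_1-k_1$ at support points with $\mu_1<k_1$.

On the compact support, $\omega>0$, so $p$ is continuous. The rule $d_\pi$ lies between the extreme values of $p$ there. By Lemma B.3(iv), these values are 0 and 1.

A support point with $p=1$ has $\underline I\ge0$, hence $\mu_1\ge k_1$, and hence $\mu_2+k_2\ge\mu_1+k_1\ge2k_1$. So $\mu_2>0$ at that point. Symmetrically, $\mu_2<0$ at a support point with $p=0$. But $\mu_2$ is constant on the line.

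*Case 3: any other direction.* Choose $q\neq0$ with $\beta^\top q=0$. Then $q_1\ne0$. Inside a strip, the derivatives $(\overline\alpha,\underline\alpha)$ of the two bounds in direction $q$ are $(q_1,q_1)$, $(q_2,q_1)$ or $(q_1,q_2)$. On $S$, the derivative of $p$ in this direction is

$$\big((1-p)\overline\alpha+p\,\underline\alpha\big)/\omega,$$

which vanishes for at most one value of $p$ per strip. The line meets the strip boundaries in finitely many points. By Theorem 1(ii), there is therefore a support point $\mu\in S$, interior to a strip, at which this derivative is nonzero.

For small $h>0$, the law of $d^*(Y)$ is the same at $\mu$ and at $\mu\pm hq$. The second difference

$$\ell(a,\mu+hq)+\ell(a,\mu-hq)-2\ell(a,\mu)$$

is nonnegative for all $a$, and positive for $a$ strictly between $p(\mu-hq)$ and $p(\mu+hq)$. That interval is a neighborhood of $p(\mu)$, so $d^*(Y)$ falls in it with positive probability by Step 4 of A.1. The risk at one of the points $\mu\pm hq$ thus exceeds $V^*$, a contradiction. ∎

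## B Technical Lemmas for the General Model

Assumption 1 is maintained. After a linear change of coordinates, $\Sigma$ is the identity and $e$ points along the first axis. Write $\mu=(\mu_1,\mu')$ and $y=(y_1,y')$. There is $R>0$ such that, on $M$:

- $\|\mu'\|\le R$ and $|\overline I|+|\underline I|\le C(1+|\mu_1|)$;
- $\underline I>0$ if $\mu_1\ge R$, and $\overline I<0$ if $\mu_1\le-R$.

In particular, $S$ is bounded. The first lemma is known (Stoye, 2012; Yata, 2021), and a proof is included for completeness.

**Lemma B.1.** *Formula (3.1) holds, $v^*>0$, and $v(\operatorname{unif}\{\pm\mu^*\})=v^*$. If $\mu^*\ne0$, then $\mathbf 1\{w^\top Y\ge0\}$ is the unique rule with $\sup_\mu\ell(\mathbb E_\mu[d],\mu)\le v^*$.*

*Proof.* The maximand in (3.1) is continuous, positive somewhere, and vanishes at infinity. Let $m>0$ be its maximum. Under the two-point prior, any rule has average ex-ante regret at least

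$$\tfrac12\overline I(\mu^*)\big(1-\mathbb E_{\mu^*}[d]+\mathbb E_{-\mu^*}[d]\big)\ge m,$$

by the Neyman–Pearson lemma. If $\mu^*\neq0$, equality requires the threshold rule.

It remains to attain $m$. The function $H(t):=m/\Phi(-t)$ is increasing and convex on $\mathbb R$, and $\overline I(\mu)\le H(\|\mu\|)$. By separation, some affine function $\alpha+\beta^\top\mu$ lies above $\overline I$ on $M$ and below $H(\|\cdot\|)$ on $\mathbb R^n$. It touches both at $\mu^*$, and $\beta\ne0$ by Assumption 1(ii). Put $t=\beta^\top\mu/\|\beta\|$.

If $\mu^*\ne0$, then $\beta$ is a positive multiple of $\mu^*$ and $\alpha+\|\beta\|t$ is a tangent of $H$; set $\rho=1$. If $\mu^*=0$, then $\alpha+\|\beta\|t$ is the tangent of $H(\rho t)$ at zero for some $\rho\in(0,1]$. In both cases $\overline I(\mu)\Phi(-\rho t)\le m$, and symmetry gives $-\underline I(\mu)\Phi(\rho t)\le m$.

Thresholding $\beta^\top Y$ at zero, after adding independent normal noise if $\rho<1$, gives a rule with $\mathbb E_\mu[d]=\Phi(\rho t)$. ∎

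**Lemma B.2.** *If $V(\pi)>0$, then for each $s\in(0,1)$, $D^+_\pi(s,y)\ne0$ for almost every $y$. Consequently $F_\pi(\cdot,y)$ has a unique minimizer for almost every $y$.*

*Proof.* The function $D^+_\pi(s,\cdot)/\varphi_0$ is the Laplace transform of the signed measure $\omega(\mathbf 1\{p\le s\}-p)e^{-\|\mu\|^2/2}\,d\pi$. The factor $\mathbf 1\{p\le s\}-p$ never vanishes, and $V(\pi)>0$ implies $\pi\{\omega>0\}>0$. So the transform is a nonzero analytic function, and its zero set is null. Applying this to all rational $s$ excludes intervals of minimizers. ∎

**Lemma B.3.**

*(i) $0<V^*<\infty$, and some rule $d^*$ has $\sup_\mu r(d^*,\mu)=V^*$.*

*(ii) If $V(\pi_j)\to V^*$, a subsequence converges weakly to a least favorable prior.*

*(iii) Every least favorable $\pi$ has compact support, on which $r(d^*,\cdot)=V^*$. Moreover $d^*=d_\pi$, so $d^*$ is unique.*

*(iv) $\operatorname{ess\,inf}d^*=0$ and $\operatorname{ess\,sup}d^*=1$. For least favorable $\pi$ and $s\in(0,1)$, the function $D^+_\pi(s,\cdot)$ takes both signs.*

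*Proof.* (i) We have $V^*\ge v^*>0$, and $\mathbf 1\{y_1>0\}$ has bounded risk. The rules form a weakly compact convex subset of $L^2(\varphi_0)$. Each $r(\cdot,\mu)$ is convex and norm-continuous, hence weakly lower semicontinuous. Fan's (1953) theorem allows the minimum and supremum to be interchanged for a function that is convex and lower semicontinuous on a compact convex set, and concave in its other argument. Apply it with finitely supported priors.

(ii) Given a rule $d$, let $d_T$ equal $d$ on $\{|y_1|\le T\}$ and $\mathbf 1\{y_1>0\}$ elsewhere. There are $\epsilon_T\to0$ such that, for all $d$,

$$r(d_T,\mu)\le r(d,\mu)+\epsilon_T\ \text{ on }M,\qquad r(d_T,\mu)\le\epsilon_T\ \text{ if }|\mu_1|\ge2T.$$

Indeed, if $|\mu_1|\le R$, the loss is bounded and the rules differ with vanishing probability. If $\mu_1>R$, the change costs at most $\overline I(\mu)\Phi(-T-\mu_1)$. If also $\mu_1\ge2T$, the risk is at most $\overline I(\mu)\Phi(-\mu_1/2)$. Negative $\mu_1$ is symmetric.

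Taking $d=d^*$ gives $V(\pi_j)\le V^*\pi_j\{|\mu_1|<2T\}+\epsilon_T$, so the sequence is tight. Also $V(\pi)=\inf_{d,T}\int r(d_T,\mu)\,d\pi$, and these integrands are bounded and continuous. Thus $V$ is upper semicontinuous, which proves (ii).

(iii) We have $V^*=V(\pi)\le\int r(d^*,\mu)\,d\pi\le V^*$. So the continuous function $r(d^*,\cdot)$ equals $V^*$ on the support, and $d^*=d_\pi$ by Lemma B.2.

Suppose $\pi$ charges $\{\mu_1\ge R+1\}$. Then it charges a compact subset, on which $p=1$ and $\omega>0$. For $y_1\ge0$ and all $s\in(0,1)$,

$$D^+_\pi(s,y)/\varphi_0(y)\le-c\,e^{(R+1)y_1-R\|y'\|}+C\,e^{Ry_1+R\|y'\|}.$$

Hence $d^*=1$ when $y_1>2R\|y'\|+C$. It follows that $r(d^*,\mu)\to0$ as $\mu_1\to\infty$, so $\mu_1$ is bounded above on the support. The lower bound is symmetric.

(iv) If $d^*\le1-\epsilon$, then $r(d^*,\mu)\ge\epsilon\overline I(\mu)$ is unbounded. The infimum is symmetric. So $\{d^*>s\}$ and $\{d^*<s\}$ both have positive measure. On these sets $D_\pi^+(s,\cdot)$ is nonpositive and nonnegative, respectively. Lemma B.2 makes both inequalities strict almost everywhere. ∎

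**Lemma B.4.** *For a rule $d$ and $\mu\in S$, put $\zeta:=\omega(\mu)(p(\mu)-d(Y))$. There is a number $b=b(d,\mu)$ such that, uniformly in $d$, $\mu\in S$ and $|t|\le1$,*

$$r(d,\mu+te)=r(d,\mu)+bt+\tfrac12\mathbb E_\mu\big[|t+\zeta|-|\zeta|\big]+O(t^2).$$

*Proof.* Write the maximum of two numbers as their mean plus half their distance. This gives

$$\ell(d,\mu+te)-\ell(d,\mu)=t(\tfrac12-d)+\tfrac12(|t+\zeta|-|\zeta|).$$

The increment is at most $|t|$ in absolute value, and $\ell$ is bounded on $S$. Multiply by the likelihood ratio $\varphi_{\mu+te}/\varphi_\mu$, which equals $1+te^\top(Y-\mu)+O(t^2)$ in $L^1(\varphi_\mu)$, and take expectations. ∎

**Lemma B.5.** *Let $\pi_j$ converge weakly to a least favorable prior $\pi^*$, and let $K\subset S$ be compact. There is $c>0$ such that, for all large $j$,*

$$V^*-V(\pi_j)\ge c\sum_{a\in(0,1)}\pi_j(K\cap\{p=a\})^3.$$

*Proof.* **Step 1: two fixed balls.** Choose $0<s_0<\min_Kp$ and $\max_Kp<s_1<1$ with $\pi^*\{p=s_i\}=0$. By Lemma B.3(iv), there are points $y^0,y^1$ with

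$$D^+_{\pi^*}(s_0,y^0)>0>D^+_{\pi^*}(s_1,y^1).$$

The two integrands are bounded and $\pi^*$-almost everywhere continuous, so the corresponding quantities for $\pi_j$ converge to these. On bounded sets, $D^\pm_\pi(s,\cdot)$ is Lipschitz uniformly in $\pi$ and $s$.

Hence there are balls $B_0,B_1$ of equal radius about $y^0,y^1$ such that, for large $j$, $D^+_{\pi_j}(s_0,\cdot)>0$ on $B_0$ and $D^+_{\pi_j}(s_1,\cdot)<0$ on $B_1$. Let $B$ be their convex hull. Fix such a $j$ and write $\pi=\pi_j$. No constant below depends on $j$.

**Step 2: an atom attracts the rule.** Let $K_a:=K\cap\{p=a\}$ and $m_a:=\pi(K_a)$, and consider those $a$ with $m_a>0$. For $y\in B$,

$$D^+_\pi(a,y)-D^-_\pi(a,y)\ \ge\ J_a(y):=\int_{K_a}\omega\,\varphi_\mu(y)\,d\pi\ \ge\ c_1m_a.$$

Let $\bar D_a$ be the average of $D_\pi^+(a,\cdot)$ and $D_\pi^-(a,\cdot)$. Both derivatives are positive on $B_0$ and negative on $B_1$. So $\bar D_a\ge c_1m_a/2$ on $B_0$ and $\bar D_a\le-c_1m_a/2$ on $B_1$. Define

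$$G_a:=\{y\in B:|\bar D_a(y)|\le c_1m_a/4\}.$$

By the Lipschitz bound, every segment from $B_0$ to $B_1$ parallel to $y^1-y^0$ meets $G_a$ in length at least $cm_a$. By Fubini's theorem, $G_a$ has Lebesgue measure at least $cm_a$. Thus $\mathbb P_\mu(Y\in G_a)\ge cm_a$ for $\mu\in K$.

On $G_a$, $D_\pi^+(a,\cdot)\ge J_a/4$ and $D_\pi^-(a,\cdot)\le-J_a/4$. So $a$ is the unique minimizer of $F_\pi(\cdot,y)$ there, and the sets $G_a$ are disjoint. By convexity, every rule $d$ satisfies

$$\int r(d,\mu)\,d\pi\ge V(\pi)+\tfrac14\sum_a\int_{G_a}J_a(y)\,|d(y)-a|\,dy.\tag{B.1}$$

**Step 3: split the atoms.** Let $h_a=\eta m_a$ with $0<\eta\le1$. Form $\tilde\pi$ from $\pi$ by moving each $\mu\in K_a$ to $\mu\pm h_ae$ with equal probabilities. By Lemma B.4, this changes the risk at $\mu$ by at least

$$\tfrac12\mathbb E_\mu(h_a-|\zeta|)_+-Ch_a^2\ \ge\ \tfrac14\mathbb E_\mu\big[(h_a-|\zeta|)\mathbf 1\{Y\in G_a\}\big]-Ch_a^2.$$

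Integrate over $K_a$, sum over $a$, and add (B.1). The terms in $|\zeta|=\omega|d-a|$ cancel the sum in (B.1). Hence, for every $d$,

$$\int r(d,\mu)\,d\tilde\pi\ge V(\pi)+(c\eta-C\eta^2)\sum_am_a^3.$$

Choose $\eta$ small, take the infimum over $d$, and use $V(\tilde\pi)\le V^*$. ∎

## C Technical Lemmas on Absolute Error

Here $Y=\mu+Z$, and $A(\pi)$ and $\gamma$ are as in A.4. All constants are absolute.

**Lemma C.1.** *If $\pi$ has at most $N$ support points, then $A(\pi)\le\gamma-c/N$.*

*Proof.* Let $f(y):=\int\Phi(-|y-\mu|)\,d\pi$. Away from the atoms,

$$f'(y)=\int\operatorname{sgn}(\mu-y)\phi(y-\mu)\,d\pi,\qquad f''(y)=\int|y-\mu|\phi(y-\mu)\,d\pi.$$

Put $J:=\int|f'|$, and use the estimator $u=Y+\eta\operatorname{sgn}f'(Y)$ with $\eta>0$. For all $z$ and $\delta$,

$$|z+\delta|\le|z|+\delta\operatorname{sgn}z+2(|\delta|-|z|)_+.$$

Taking expectations gives $A(\pi)\le\gamma-\eta J+\gamma\eta^2$. So $A(\pi)\le\gamma-J^2/(4\gamma)$.

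It remains to bound $J$ from below. Since $f$ is absolutely continuous and vanishes at infinity, $\sup f\le J/2$. Every interval of length one therefore has prior mass at most $J/(2\Phi(-1/2))$. Summing over such intervals gives $f''\le CJ$.

The atoms divide the line into at most $N+1$ intervals. On the $i$-th, $f'$ increases by some $\delta_i$, and $\sum_i\delta_i=\int f''=\gamma$. The integral of $|f'|f''$ over that interval is at least $\delta_i^2/4$. Hence

$$CJ^2\ge\int|f'|f''\ge\sum_i\frac{\delta_i^2}4\ge\frac{\gamma^2}{4(N+1)}.\qquad∎$$

**Lemma C.2.** *Some $N$-point prior on $[-\sqrt N/2,\sqrt N/2]$ has $A(\pi)\ge\gamma-C/N$.*

*Proof.* For $\alpha,\beta,z>0$, put $\theta:=\log(\alpha/\beta)/z$. Then

$$\int\min\{\alpha^2\phi(y-z),\beta^2\phi(y+z)\}\,dy=\alpha\beta\,e^{-(z^2+\theta^2)/2}\int e^{-z|y|}\cosh(\theta y)\phi(y)\,dy\ge2\alpha\beta\,e^{-\theta^2/2}\Phi(-z).$$

Since $\alpha\beta\log^2(\alpha/\beta)\le(\alpha-\beta)^2$, the left side is at least

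$$\Phi(-z)\big[\alpha^2+\beta^2-(1+z^{-2})(\alpha-\beta)^2\big].\tag{C.1}$$

This bound also holds if $\alpha\beta=0$.

Let $h=N^{-1/2}$ and $\mu_j=h(j-(N+1)/2)$ for $j\in\mathbb Z$. Give $\mu_j$ mass $\alpha_j^2$, where $\alpha_j\ge0$ is proportional to $(\min\{j,N+1-j\})_+$. Then $Q:=\sum_j(\alpha_{j+1}-\alpha_j)^2\le C/N^2$.

For any estimator $u$,

$$\mathbb E|u-\mu|=\int\big[\mathbb P(u\le s<\mu)+\mathbb P(\mu\le s<u)\big]\,ds.$$

For $s\in(\mu_j,\mu_{j+1})$, pair $\mu_{j-i}$ with $\mu_{j+1+i}$ for each $i\ge0$. Half their distance is $z_i=(i+\frac12)h$. The pair contributes at least (C.1) to the integrand, with $(\alpha,\beta,z)=(\alpha_{j+1+i},\alpha_{j-i},z_i)$.

By the Cauchy–Schwarz inequality,

$$\sum_j(\alpha_{j+1+i}-\alpha_{j-i})^2\le(2i+1)^2Q=4z_i^2Q/h^2.$$

Summing over $j$ and $i$ gives

$$A(\pi)\ge h\sum_{i\ge0}\Phi(-z_i)\Big[2-\frac{4(1+z_i^2)Q}{h^2}\Big]\ge\gamma-Ch^2-\frac{CQ}{h^2}\ge\gamma-\frac CN.$$

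The second inequality uses the midpoint rule for $\int_0^\infty2\Phi(-z)\,dz=\gamma$. ∎
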